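# The Mean Total Dimension of the Primal and Dual Optimal Solution Sets under Changes of Sign

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let an optimal basic solution of a linear programming problem have $k$ vanishing basic variables and $l$ vanishing reduced costs, and put $n=k+l$. We choose the directions of the corresponding $n$ sign restrictions independently and uniformly at random, and study the sum of the dimensions of the primal and dual optimal solution sets. For a particular choice this sum may equal 2, however large $k$ and $l$ are. We prove that its mean is at least $n/4$, with no assumption on the coefficients, and that the constant $1/4$ is best possible. More generally, for $\mu=\min(k,l)\ge2$ the least possible mean is $\max(3n/4-\mu,\ n-5\mu/3)+O(\sqrt{\mu\log\mu})$.

## 1. INTRODUCTION

How large are the optimal solution sets of a degenerate linear programming problem (LPP) and of its dual, when the directions of the degenerate inequalities are chosen at random? Can a special choice of the coefficients keep both sets small on average?

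Kantor [9] showed that the dimensions of the two sets are determined by the *zero system* of an optimal basic solution. Its $k\times l$ matrix $A$ is the block of the simplex tableau where both the constant terms and the reduced costs vanish. He expressed the sum of the two dimensions, the *total dimension*, through a block triangular normal form of $A$ (compare [2]). He proved that it is at most $k+l-\operatorname{rank}A$, and gave examples with arbitrarily large $k$ and $l$ in which it equals 2.

The upper bound does not change when rows or columns of $A$ are multiplied by $-1$, whereas the examples depend on a special choice of signs. We therefore fix $A$ and consider the mean $\bar\delta(A)$ of the total dimension over all $2^n$ choices of signs, where $n=k+l$. Let $\rho\le\min(k,l)$ be the largest rank of a matrix obtained from $A$ by pivoting. The largest total dimension is $n-\rho$ (Section 2). We derive a formula for the mean (Section 3) and deduce that, for every real matrix $A$,

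$$
\bar\delta(A)\ \ge\ n-\rho-\min\Bigl(\frac n4,\ \frac{2\rho}3\Bigr)\ \ge\ \frac n4 \tag{1}
$$

(Section 4). For all $k,l\ge2$ we then construct a matrix that attains the first bound, with $\rho$ replaced by $\min(k,l)$, up to a term of lower order (Section 5). In Section 6 the results are stated for an LPP.

Random signs are a classical model in linear programming [14]. If all square submatrices of $A$ are nonsingular, the total dimension is either $k$ or $l$, and Wendel's theorem [19] gives the two probabilities. Tikhomirov [17] extended Wendel's formula, approximately, to certain random matrices that need not be in general position. For an arbitrary fixed matrix, the number of sign choices with a given maximal support is a product of two values of Tutte polynomials [12, 20]. These products are the terms of the convolution formula of [6, 11] at the point $(2,2)$. This expresses the mean as a sum of exponentially many terms, from which I know of no way to obtain a linear lower bound. To my knowledge (1) and its sharpness are new. The sources of the methods are indicated where they are used.

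## 2. THE TOTAL DIMENSION OF A HOMOGENEOUS SYSTEM AND ITS LARGEST VALUE

Let $A$ be a real $k\times l$ matrix. We consider the mutually dual systems of equations

$$
x_d=Ax_c,\qquad\qquad y_c=-A^{T}y_d. \tag{2}
$$

Both $x=(x_c,x_d)$ and $y=(y_c,y_d)$ are indexed by $E=\{1,\dots,n\}$. Denote by $v_e$, $e\in E$, the columns of the matrix $(A,\,-I)$. The solution spaces of the systems (2) are

$$
L=\Bigl\{x:\sum_e x_ev_e=0\Bigr\},\qquad L^\perp=\bigl\{(\langle u,v_e\rangle)_{e\in E}:u\in\mathbb R^k\bigr\}.
$$

**DEFINITION 1.** For $\sigma\in\{1,-1\}^E$ put

$$
W(\sigma)=\{x\in L:\sigma_ex_e\ge0\text{ for all }e\},\qquad W^*(\sigma)=\{y\in L^\perp:\sigma_ey_e\ge0\text{ for all }e\}.
$$

The number $\delta(\sigma)=\dim W(\sigma)+\dim W^*(\sigma)$ is the *total dimension*. Its average over all $\sigma$ is the *mean total dimension* $\bar\delta(A)$.

Thus $\delta(\sigma)$ is the total dimension of the sets of nonnegative solutions of (2) after the rows and columns of $A$ have been multiplied by the signs $\sigma_e$.

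For $Y\subseteq E$ let $\operatorname{rk}Y$ be the rank of the vectors $v_e$, $e\in Y$. The vectors of $L$ supported in $Y$ form a space of dimension $|Y|-\operatorname{rk}Y$. The vectors of $L^\perp$ vanishing on $Y$ form a space of dimension $k-\operatorname{rk}Y$. We denote the sum of these dimensions by

$$
\Delta(Y)=|Y|+k-2\operatorname{rk}Y .
$$

By Tucker's theorem [18], for every $\sigma$ there are $x\in W(\sigma)$ and $y\in W^*(\sigma)$ with complementary supports.

**LEMMA 1.** *If $x\in W(\sigma)$ and $y\in W^*(\sigma)$ have the supports $Y$ and $E\setminus Y$, then $\delta(\sigma)=\Delta(Y)$.*

*Proof.* Any $x'\in W(\sigma)$ is orthogonal to $y$, and all products $x'_ey_e$ are nonnegative. Hence $x'$ is supported in $Y$. Conversely, all vectors of $L$ that are supported in $Y$ and sufficiently close to $x$ belong to $W(\sigma)$. So $\dim W(\sigma)=|Y|-\operatorname{rk}Y$. In the same way $\dim W^*(\sigma)=k-\operatorname{rk}Y$. ■

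A *basis* is a set $B\subseteq E$ with $|B|=\operatorname{rk}B=k$. Expressing the variables in $B$ through the others gives a $k\times l$ matrix $A_B$ with the same space $L$.

**DEFINITION 2.** The number $\rho=\max_B\operatorname{rank}A_B$ is the *maximal rank* of the system.

The next lemma is known; see Iri [8]. We recall how it follows from the matroid union theorem [16], which gives

$$
\max_{B,B'}|B\cup B'|=\min_{Y\subseteq E}\bigl(|E\setminus Y|+2\operatorname{rk}Y\bigr), \tag{3}
$$

the maximum being over all pairs of bases.

**LEMMA 2.** $\max_Y\Delta(Y)=n-\rho$.

*Proof.* A square submatrix of $A_B$ is nonsingular exactly when exchanging the indices of its rows for those of its columns turns $B$ into a basis. Therefore $\operatorname{rank}A_B=\max_{B'}|B'\setminus B|$, and the left side of (3) is $k+\rho$. The right side is $n+k-\max_Y\Delta(Y)$. ■

These lemmas show that Kantor's upper bound is attained once the basis and the signs are suitably chosen.

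**THEOREM 1.** *For every real matrix $A$ we have $\max_\sigma\delta(\sigma)=n-\rho$.*

*Proof.* Tucker's theorem and Lemmas 1 and 2 give $\delta(\sigma)\le n-\rho$.

Let $Y$ maximize $\Delta$. If $e\in Y$, then $v_e$ is spanned by the other vectors of $Y$, since otherwise removing $e$ would increase $\Delta$. If $e\notin Y$, then $v_e$ is not spanned by $Y$, since otherwise adding $e$ would increase $\Delta$. Consequently a generic $x\in L$ supported in $Y$ has support $Y$, and a generic $y\in L^\perp$ vanishing on $Y$ has support $E\setminus Y$. Take for $\sigma$ the signs of $x+y$ and apply Lemma 1. ■

## 3. A FORMULA FOR THE MEAN TOTAL DIMENSION

We shall pass continuously from a system without inequalities to a system with random inequalities. For this purpose we admit four restrictions on a variable, namely $x_e\in J_e$, where $J_e$ is one of the sets

$$
\mathbb R_+,\qquad\mathbb R_-,\qquad\mathbb R,\qquad 0=\{0\}.
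$$

The dual restriction is $y_e\in J_e^*$, where $\mathbb R_\pm^*=\mathbb R_\pm$, $\mathbb R^*=0$, and $0^*=\mathbb R$. For graphs these four states are the fourientations studied in [1]. Given $J=(J_e)_{e\in E}$, put

$$
\delta(J)=\dim\Bigl(L\cap\prod_eJ_e\Bigr)+\dim\Bigl(L^\perp\cap\prod_eJ_e^*\Bigr).
$$

**DEFINITION 3.** The index $e$ is *one-sided* for $J$ if exactly one of the vectors $v_e$, $-v_e$ belongs to the cone

$$
K_e=\sum_{f\ne e}J_fv_f .
$$

**LEMMA 3.** *Fix $J_f$ for $f\neq e$, and regard $\delta$ as a function of $J_e$. Then*

$$
\delta(\mathbb R_+)+\delta(\mathbb R_-)-\delta(\mathbb R)-\delta(0)=
\begin{cases}0&\text{if }e\text{ is one-sided},\\ 1&\text{otherwise.}\end{cases} \tag{4}
$$

*Proof.* For a convex cone $C\subseteq\mathbb R^E$ consider the number

$$
\dim(C\cap\{x_e\ge0\})+\dim(C\cap\{x_e\le0\})-\dim C-\dim(C\cap\{x_e=0\}). \tag{5}
$$

If $x_e$ takes both signs on $C$, the hyperplane $x_e=0$ cuts the relative interior of $C$, and (5) equals 1. Otherwise the terms cancel in pairs.

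The left side of (4) is the sum of the numbers (5) for two cones. These are the primal and the dual cone defined by the restrictions with $f\ne e$.

On the primal cone, $x_e$ takes the value $\xi$ if and only if $-\xi v_e\in K_e$. So this cone contributes 1 exactly when both $v_e$ and $-v_e$ lie in $K_e$.

The dual cone consists of the vectors $(\langle u,v_f\rangle)_{f\in E}$ for which $u$ is nonnegative on $K_e$. By Farkas' lemma, $y_e$ takes a negative value on it if and only if $v_e\notin K_e$. It takes a positive value if and only if $-v_e\notin K_e$. So this cone contributes 1 exactly when neither vector lies in $K_e$. ■

For $0\le t\le1$ let $J^t$ have independent components, equal to $\mathbb R_+$ and $\mathbb R_-$ with probability $t/2$ each, and to $\mathbb R$ and $0$ with probability $(1-t)/2$ each. We write $S_\theta$ for a random subset containing each element independently with probability $\theta$, and put $S=S_{1/2}$. The underlying set is $E$, or the set on whose subsets the function under consideration is defined.

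**THEOREM 2.** *For every real matrix $A$,*

$$
\bar\delta(A)=\frac n2+\mathbb E\,\Delta(S)-\frac12\sum_{e\in E}\int_0^1\mathbb P(e\text{ is one-sided for }J^t)\,dt. \tag{6}
$$

*Proof.* We have $\mathbb E\,\delta(J^1)=\bar\delta(A)$. For $t=0$ the set $\{e:J_e^0=\mathbb R\}$ is distributed as $S$, and $\delta(J^0)$ is the value of $\Delta$ on this set. Differentiating the product measure one factor at a time and applying (4), we obtain

$$
\frac d{dt}\,\mathbb E\,\delta(J^t)=\frac12\sum_e\bigl(1-\mathbb P(e\text{ is one-sided for }J^t)\bigr).
$$

Integration gives (6). ■

## 4. THE LOWER BOUND FOR THE MEAN TOTAL DIMENSION

We first bound the probability in (6) by a quantity that involves only linear spans. For $T\subseteq E\setminus\{e\}$ put

$$
h_e(T)=\operatorname{rk}(T\cup\{e\})-\operatorname{rk}T .
$$

This function takes the values 0 and 1. It is *decreasing*, that is, $h_e(T)\ge h_e(T')$ for $T\subseteq T'$.

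**DEFINITION 4.** Let $h$ be a function with values 0 and 1 on the subsets of a finite set $F$. Obtain $S'$ from $S$ by reversing the membership of each element independently with probability $t$. We put

$$
N_h(t)=\mathbb P\bigl(h(S)\ne h(S')\bigr),\qquad\omega(h)=\frac12\int_0^1N_h(t)\,dt .
$$

The quantity $N_h(t)$ is the usual noise sensitivity of $h$ [3].

The next proof replaces the random restrictions one at a time. McDiarmid [15] used this device to compare random orientations with percolation; related comparisons of single events are in [13]. Here it is applied to two cones at once.

**LEMMA 4.** *For all $e$ and $t$,*

$$
\mathbb P(e\text{ is one-sided for }J^t)\le N_{h_e}(t).
$$

*Proof.* Choose pairs of restrictions $(J_f',J_f'')$, $f\ne e$, independently. Let $\varphi$ and $\psi$ be the indicators of the events

$$
v_e\in\sum_{f\ne e}J_f'v_f\qquad\text{and}\qquad -v_e\in\sum_{f\ne e}J_f''v_f .
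$$

We use two distributions for a pair. Both give probability $(1-t)/2$ to each of $(\mathbb R,\mathbb R)$ and $(0,0)$. In addition:

(I) the first gives probability $t/2$ to each of $(\mathbb R_+,\mathbb R_+)$ and $(\mathbb R_-,\mathbb R_-)$;

(II) the second gives probability $t/2$ to each of $(\mathbb R,0)$ and $(0,\mathbb R)$.

If all pairs have distribution (I), then $\mathbb E|\varphi-\psi|$ is the left side of the assertion. If all have distribution (II), the two cones are the linear spans of a pair of sets distributed as $(S,S')$, and $\mathbb E|\varphi-\psi|=N_{h_e}(t)$. It is therefore enough to show that changing one pair from (I) to (II) does not decrease this expectation.

Fix all pairs except the one with index $f$. Regard $\varphi$ as a function of $J_f'$ and $\psi$ as a function of $J_f''$. For a convex set $K$ and a vector $v$, the sets $K+\mathbb R_+v$ and $K+\mathbb R_-v$ have union $K+\mathbb Rv$ and intersection $K$. Hence $\varphi(\mathbb R)$ is the larger and $\varphi(0)$ the smaller of the numbers $\varphi(\mathbb R_+),\varphi(\mathbb R_-)$. The same holds for $\psi$. It follows that

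$$
|\varphi(\mathbb R_+)-\psi(\mathbb R_+)|+|\varphi(\mathbb R_-)-\psi(\mathbb R_-)|
\ \le\ |\varphi(\mathbb R)-\psi(0)|+|\varphi(0)-\psi(\mathbb R)| .
$$

Indeed, the two sides are equal if $\varphi$ or $\psi$ is constant, and otherwise the right side is 2. Multiplying by $t/2$ and averaging over the other pairs, we get the required inequality. ■

We now give two estimates for $\omega$. The first uses Katona's circle method, in the form with random points employed in [5].

**LEMMA 5.** *For every function $h$ with values 0 and 1 we have $\omega(h)\le1/4$.*

*Proof.* Place the elements of $F$ independently and uniformly on a circle of length 1. Let $S(z)$ be the set of elements in the half-circle beginning at $z$.

Choose $z$ and $z'$ independently and uniformly. Their distance is $t/2$, where $t$ is uniform on $[0,1]$. Given $z$ and $z'$, the pair $(S(z),S(z'))$ is distributed as the pair $(S,S')$ of Definition 4. Therefore

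$$
2\omega(h)=\mathbb P\bigl(h(S(z))\ne h(S(z'))\bigr).
$$

Given the positions of the elements, the values $h(S(z))$ and $h(S(z'))$ are independent and identically distributed. So they differ with probability at most $1/2$. ■

The second estimate is needed when $\rho<3n/8$.

**LEMMA 6.** *Let $h$ be decreasing, with values 0 and 1, and put $H(\theta)=\mathbb E\,h(S_\theta)$. Then*

$$
\omega(h)\le\frac23\int_0^{1/2}H(\theta)\,d\theta,\qquad\omega(h)\le\frac23\int_{1/2}^1\bigl(1-H(\theta)\bigr)\,d\theta. \tag{7}
$$

*Proof.* Fix $0\le\theta\le1/4$. Distribute the elements of $F$ independently among six cells. The cells $U_0,U_1,U_2,U_3$ have probability $\theta$ each, and the cells $Q_1,Q_2$ have probability $\frac12-2\theta$ each. Form the $2\times3$ array

$$
h(U_0\cup Q_i\cup U_j),\qquad i=1,2,\quad j=1,2,3 .
$$

There are six pairs of positions lying in the same row. For each of them the two sets are distributed as $(S,S')$ with $t=2\theta$. There are also six pairs lying in different rows and different columns. For these the two sets are distributed as $(S,S')$ with $t=1-2\theta$. Let $D_1$ and $D_2$ count the pairs of the first and of the second kind whose entries differ. Then

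$$
\mathbb E(D_1+D_2)=6N_h(2\theta)+6N_h(1-2\theta).
$$

We claim that for every distribution of the elements among the cells,

$$
D_1+D_2\le4h(U_0)+2h(U_0\cup Q_1)+2h(U_0\cup Q_2). \tag{8}
$$

Let $a\ge b$ be the row sums of the array, and let $c\le b$ be the number of columns containing two ones. Then

$$
D_1=a(3-a)+b(3-b),
$$

$$
D_2=a(3-b)+b(3-a)-(a+b-2c)=2(a+b-ab+c).
$$

Since $h$ is decreasing, a one in row $i$ implies $h(U_0)=h(U_0\cup Q_i)=1$. There are three cases.

(I) If $a=0$, the left side of (8) is zero.

(II) If $a>0$ and $b=0$, the left side is $a(5-a)\le6$, and the right side is at least 6.

(III) If $b>0$, the right side is 8. Here $D_1\le4$ and $D_2\le2(a+2b-ab)=4-2(a-2)(b-1)\le4$, because either $b=1$ or $a\ge b\ge2$.

This proves (8). Taking expectations, we obtain

$$
6N_h(2\theta)+6N_h(1-2\theta)\le4H(\theta)+4H(\tfrac12-\theta).
$$

Integration over $0\le\theta\le1/4$ gives $6\omega(h)\le4\int_0^{1/2}H$, which is the first inequality in (7). The second follows by applying the first to the decreasing function $T\mapsto1-h(F\setminus T)$, which has the same value of $\omega$. ■

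It remains to express these estimates through the maximal rank.

**LEMMA 7.** *We have*

$$
\sum_{e\in E}\omega(h_e)\le\frac{2\rho}3,\qquad\qquad\mathbb E\,\Delta(S)\ge\frac n2-\rho .
$$

*Proof.* By Lemma 2 there is a set $Y$ with $\Delta(Y)=n-\rho$. Put $H_e(\theta)=\mathbb E\,h_e(S_\theta\setminus\{e\})$ and $\nu(T)=|T|-\operatorname{rk}T$. Differentiating the product measure, and using that each $h_e$ is decreasing, we find

$$
\frac d{d\theta}\,\mathbb E\operatorname{rk}(S_\theta\cap Y)=\sum_{e\in Y}\mathbb E\,h_e\bigl((S_\theta\cap Y)\setminus\{e\}\bigr)\ \ge\ \sum_{e\in Y}H_e(\theta),
$$

$$
\frac d{d\theta}\,\mathbb E\,\nu(S_\theta\cup Y)=\sum_{e\notin Y}\Bigl(1-\mathbb E\,h_e\bigl((S_\theta\cup Y)\setminus\{e\}\bigr)\Bigr)\ \ge\ \sum_{e\notin Y}\bigl(1-H_e(\theta)\bigr).
$$

The integrals of the left sides over $[0,1]$ are $\operatorname{rk}Y$ and $l-|Y|+\operatorname{rk}Y$. Their sum is $n-\Delta(Y)=\rho$, and all terms on the right are nonnegative. Apply the first inequality in (7) for $e\in Y$ and the second for $e\notin Y$. This gives the first assertion.

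Next, $\operatorname{rk}S\le\operatorname{rk}Y+|S\setminus Y|$, so that

$$
\Delta(S)\ge|S\cap Y|-|S\setminus Y|+k-2\operatorname{rk}Y .
$$

The expectation of the right side is $\Delta(Y)-n/2=n/2-\rho$. ■

Theorem 2 and Lemma 4 give

$$
\bar\delta(A)\ge\frac n2+\mathbb E\,\Delta(S)-\sum_e\omega(h_e). \tag{9}
$$

Inserting Lemmas 5 and 7 into (9), and recalling Theorem 1, we obtain the main inequality.

**THEOREM 3.** *Let $A$ be any real $k\times l$ matrix, let $n=k+l$, and let $\rho$ be the maximal rank of its system. Then*

$$
n-\rho-\min\Bigl(\frac n4,\ \frac{2\rho}3\Bigr)\ \le\ \bar\delta(A)\ \le\ n-\rho. \tag{10}
$$

*In particular, since $\rho\le n/2$, we have $\bar\delta(A)\ge n/4$.*

**REMARK 1.** Since $\Delta(S)\ge\bigl||S|-k\bigr|$, the inequality (9) and Lemma 5 also give $\bar\delta(A)\ge n/4+\mathbb E\bigl||S|-k\bigr|$. For square matrices the last term has order $\sqrt n$.

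## 5. SYSTEMS WITH NEARLY THE LEAST MEAN TOTAL DIMENSION

For $0\le\alpha\le m$ let $\mathcal P_\alpha\subseteq\mathbb R^m$ be the space of vectors $(f(1),\dots,f(m))$, where $f$ is a polynomial of degree less than $\alpha$. We take $\mathcal P_0=0$. For $0\le\alpha,\beta\le m$ consider the following subspace of $\mathbb R^m\times\mathbb R^m$:

$$
L=\{(x,x'):\ x-x'\in\mathcal P_\alpha,\ \ x+x'\in\mathcal P_\beta^\perp\}. \tag{11}
$$

It has dimension $m+\alpha-\beta$, and

$$
L^\perp=\{(y,y'):\ y-y'\in\mathcal P_\alpha^\perp,\ \ y+y'\in\mathcal P_\beta\}.
$$

A choice of basic variables puts (11) in the form (2). We denote the resulting matrix by $A(m,\alpha,\beta)$. It has $m-\alpha+\beta$ rows and $m+\alpha-\beta$ columns.

**REMARK 2.** For $\alpha=\beta$ the system is $x'=(I-2\Pi)x$, where $\Pi$ is the orthogonal projection onto $\mathcal P_\alpha$. If $m\geq2\alpha+1$, its matroid is an $(\alpha+1)$-spike in the sense of [4].

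We need a standard property of polynomials.

**LEMMA 8.** *Let signs $\sigma_i$ be given on a set $M\subseteq\{1,\dots,m\}$. If they have at least $\alpha$ changes when read in increasing order, then some vector of $\mathcal P_\alpha^\perp$ has support $M$ and these signs.*

*Proof.* Every element of $M$ belongs to a set $G\subseteq M$ of $\alpha+1$ points on which the signs alternate. The numbers $w_i=\prod_{j\in G\setminus\{i\}}(i-j)^{-1}$, $i\in G$, are the coefficients of the divided difference of order $\alpha$. They alternate in sign and, extended by zero, form a vector of $\mathcal P_\alpha^\perp$. Multiply this vector by $\pm1$ so that it agrees with $\sigma$, and sum over all such sets $G$. ■

Put $\gamma(m)=\max\bigl(0,\lfloor m/4-\sqrt{m\ln m}\rfloor\bigr)$.

**LEMMA 9.** *If $m\ge1$ and $0\le\alpha,\beta\le\gamma(m)$, then*

$$
\bar\delta\bigl(A(m,\alpha,\beta)\bigr)\le m-\alpha-\beta+4 .
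$$

*Proof.* Let $\sigma_i$ and $\sigma_i'$ be the signs prescribed for $x_i$ and $x_i'$. Put $M=\{i:\sigma_i=\sigma_i'\}$ and $M'=\{i:\sigma_i=-\sigma'_i\}$. Call the choice of signs *regular* if $\sigma$ has at least $\beta$ changes on $M$ and at least $\alpha$ changes on $M'$. In that case $|M|\ge\beta$ and $|M'|\ge\alpha$.

For a regular choice, Lemma 8 provides $w\in\mathcal P_\beta^\perp$ with support $M$ and $z\in\mathcal P_\alpha^\perp$ with support $M'$, both with the signs $\sigma$. The vectors $(w,w)\in L$ and $(z,-z)\in L^\perp$ satisfy the sign restrictions and have complementary supports. By Lemma 1 the total dimension is the sum of the dimensions of the following two spaces.

The first consists of the $(x,x')\in L$ for which $x$ and $x'$ vanish on $M'$. Here $x-x'\in\mathcal P_\alpha$ has at least $\alpha$ zeros, so $x=x'$. The space is therefore isomorphic to the space of vectors of $\mathcal P_\beta^\perp$ supported in $M$, which has dimension $|M|-\beta$.

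The second consists of the $(y,y')\in L^\perp$ for which $y$ and $y'$ vanish on $M$. In the same way it has dimension $|M'|-\alpha$.

Hence the total dimension equals $m-\alpha-\beta$ for every regular choice.

Now reveal the pairs $(\sigma_i,\sigma_i')$ in order. Call $i$ a success if $i\in M$ and $\sigma_i$ differs from the sign at the preceding element of $M$, or from $+1$ if there is none. Given the past, a success has probability $1/4$. So the number of successes is binomial with parameters $m$ and $1/4$. It exceeds the number of sign changes on $M$ by at most one.

If $\beta\ge1$, Hoeffding's inequality [7] shows that the probability of at most $\beta$ successes is at most $e^{-2\ln m}=m^{-2}$. If $\beta=0$, the condition on $M$ is void. The same argument applies to $M'$. Thus the choices that are not regular have probability at most $2m^{-2}$. As the total dimension never exceeds $2m$, they contribute at most 4 to the mean. ■

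Together with Theorem 3, this determines the least mean for matrices of every shape.

**THEOREM 4.** *Let $n=k+l$ and $\mu=\min(k,l)\ge2$. The least value of $\bar\delta(A)$ over all real $k\times l$ matrices is*

$$
\max\Bigl(\frac{3n}4-\mu,\ \ n-\frac{5\mu}3\Bigr)+\varepsilon,\qquad0\le\varepsilon\le C\sqrt{\mu\ln\mu}, \tag{12}
$$

*where $C$ is an absolute constant. In particular, for $k=l$ it is $n/4+O(\sqrt{n\log n})$.*

*Proof.* The left side of (10) decreases as $\rho$ grows, and $\rho\le\mu$. This gives $\varepsilon\ge0$.

Replacing $A$ by $-A^T$ interchanges the systems (2), so we may assume $\mu=k$. Let $m$ be the largest integer such that

$$
2m\le n,\qquad m-\gamma(m)\le k .
$$

The integer $k$ satisfies both conditions, and $\gamma(m)\le m/4$. Hence $k\le m\le4k/3$. Put

$$
\alpha=\gamma(m),\qquad\beta=k-m+\alpha ,
$$

so that $0\le\beta\le\alpha$. The matrix $A(m,\alpha,\beta)$ has $k$ rows and $2m-k$ columns. Append $n-2m$ zero columns to obtain a $k\times l$ matrix $A$. Each zero column increases the total dimension by one for every choice of signs. By Lemma 9,

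$$
\bar\delta(A)\le(m-\alpha-\beta+4)+(n-2m)=n-k-2\gamma(m)+4 .
$$

By the maximality of $m$, either $m+1>n/2$ or

$$
k<m+1-\gamma(m+1)\le\tfrac34(m+1)+\sqrt{(m+1)\ln(m+1)}+1 .
$$

In both cases $m\ge\min(n/2,\,4k/3)-O(\sqrt{k\ln k})$. Consequently

$$
2\gamma(m)\ge\min(n/4,\,2k/3)-O(\sqrt{k\ln k}),
$$

which proves (12). ■

**REMARK 3.** If $k=l$ and all square submatrices of $A$ are nonsingular, the total dimension is $n/2$ for every choice of signs. Degeneracy can therefore reduce the mean by a factor approaching 2, but by no larger factor.

## 6. THE OPTIMAL SOLUTION SETS OF THE PRIMAL AND DUAL LPP

Let an LPP in nonnegative variables be written with respect to an optimal basis:

$$
x_i=a_i+\sum_j\alpha_{ij}x_j,\qquad\text{maximize }\ c_0+\sum_jc_jx_j .
$$

Here $i$ runs over the basic and $j$ over the nonbasic variables, $a_i\ge0$, and $c_j\le0$. We call the $k$ basic variables with $a_i=0$ and the $l$ nonbasic variables with $c_j=0$ *degenerate*, and assume $n=k+l\geq1$. The corresponding block $A$ of $(\alpha_{ij})$ is the matrix of the zero system.

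Denote the optimal solution sets of the LPP and of its dual by $V_1$ and $V_2$. Kantor proved that $\dim V_1$ and $\dim V_2$ equal the dimensions of the sets of nonnegative solutions of the two systems (2) [9, Corollary 1 of Section 3 and Lemma 4].

**DEFINITION 5.** A *sign variant* of the LPP, with respect to the given basis, is obtained by replacing $x_e\ge0$ by $x_e\le0$ for an arbitrary set of degenerate variables.

There are $2^n$ sign variants. After the substitution $x_e\to-x_e$ for the chosen variables, the basis is still optimal, and the corresponding rows and columns of $A$ have changed sign. Thus the sum $\dim V_1+\dim V_2$ for a sign variant is the number $\delta(\sigma)$ of Definition 1. Every matrix $A$ occurs, since all $a_i$ and $c_j$ may vanish. Theorems 1, 3 and 4 now give the following statement.

**THEOREM 5.** *Let an optimal basic solution of an LPP have $n=k+l$ degenerate variables and a zero system of maximal rank $\rho$. Over its $2^n$ sign variants, the largest value of $\dim V_1+\dim V_2$ is $n-\rho$, and the mean value is at least*

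$$
n-\rho-\min\Bigl(\frac n4,\ \frac{2\rho}3\Bigr)\ \ge\ \frac n4 .
$$

*For given $k,l\ge2$ the least possible mean is (12).*

**COROLLARY 1.** *The mean of $\dim V_1+\dim V_2$ over the sign variants is at least half of its largest value. The factor $1/2$ cannot be increased.*

*Proof.* The largest value is at least $n/2$, and it exceeds the mean by at most $n/4$. For the square matrices of Theorem 4 the mean is $n/4+o(n)$, while the largest value is at least $n/2$. ■

**COROLLARY 2.** *For $0<\lambda<1/4$, the proportion of sign variants with $\dim V_1+\dim V_2\ge\lambda n$ is at least $(1-4\lambda)/(2-4\lambda)$. In particular, at least one third of the sign variants have total dimension at least $n/8$.*

*Proof.* The quantity $n-\rho-\delta(\sigma)$ is nonnegative and has mean at most $n/4$. If $\delta(\sigma)<\lambda n$, it exceeds $(\frac12-\lambda)n$. By Markov's inequality this happens with probability at most $1/(2-4\lambda)$. ■

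**REMARK 4.** The sharpness asserted in Theorems 4 and 5 concerns the mean. I do not know whether the proportion in Corollary 2 tends to 1 as $n\to\infty$, uniformly in $A$.
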